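\documentclass[12pt]{article}
\usepackage[fleqn]{amsmath}
\usepackage{amssymb,amsthm}

\newcommand{\abs}[1]{\left\vert #1 \right\vert}
\newcommand{\Ex}[1]{\mathbb{E}\left[ #1 \right]}
\newcommand{\Prob}[1]{\Pr\left( #1 \right)}
\newcommand{\Normal}[2]{\mathcal{N}\left( #1,\, #2 \right)}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{algo}{Algorithm}

\begin{document}

\title{A Short, Corrected Analysis of the MTS Sketch for Set-Expression
Cardinalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The MTS sketch of Cohen, Katzir and Yehezkel estimates the cardinality of a
set expression over several streams from a sample of each stream. Their main
theorem says that the estimate is asymptotically normal, centered at the true
cardinality, with an explicit variance. That theorem cannot be proved at full
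strength, because it is false: we give three streams, with all frequencies
equal, on which the estimate exceeds twice the true value with probability
tending to one. We then give a short, self-contained proof of a corrected
theorem. Under stated regularity conditions it covers every set expression on
any number of streams, and it keeps the original formula with three parameters
replaced. The proof writes the estimate as a product of two ratios of sums and
uses only textbook probability. For unions with equal frequencies and a small
sampling rate, we recover the claimed center, with a smaller variance than
claimed.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $A_1,\ldots,A_k$ be long streams in which elements may repeat, and let $X$
be a set built from them by unions, intersections and differences. A query
optimizer, for instance, may need the number of values that two table columns
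share and a third lacks. The task is to estimate $n=\abs{X}$ in little memory,
while seeing only a random sample $S_i$ of each $A_i$.

For this task, Cohen, Katzir and Yehezkel \cite{MTS} introduced the
Maximal-Term with Subsample (MTS) sketch. Their Algorithm~5 uses $m$ maximal
hash values to estimate the cardinality $n_s$ of the same expression evaluated
on the samples. It then multiplies by a Good-Turing correction, computed from
a subsample of length $g$. Their main result \cite[Theorem~4]{MTS} asserts
that the output satisfies
\begin{equation}\label{eq:claim}
\widehat n\to\Normal{n}{\frac{n^2}{g}\cdot\frac{P_{0,1}}{(1-P_0)^2}
+\frac{nN}{m(1-P_0)}}.
\end{equation}
Here $N$ is the number of distinct elements in all the samples together, $P_i$
is the probability that an element of $X$ is sampled $i$ times, and
$P_{0,1}=2P_0(1-P_0)+P_1$.

We do not prove Eq.~\eqref{eq:claim} as stated; Theorem~\ref{thm:false}
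refutes it. What we prove, in Theorem~\ref{thm:main}, is
\begin{equation}\label{eq:main}
\widehat n\to\Normal{\nu}{\frac{\nu^2}{g}\cdot\frac{v}{(1-Q)^2}
+\frac{\nu N}{m(1-Q)}},\qquad \nu=\frac{n_s}{1-Q}.
\end{equation}
The number $Q$ is the Good-Turing statistic of the whole sampled expression,
and $v$ is an explicit second moment. Section~\ref{sec:algo} defines them and
lists our conventions and hypotheses.

The proof uses one identity twice:
\begin{equation}\label{eq:ratio}
\frac{\sum_i\alpha_i}{\sum_i\beta_i}-\theta
=\frac{\sum_i(\alpha_i-\theta\beta_i)}{\sum_i\beta_i}.
\end{equation}
Each half of the sketch yields such a ratio. For the right $\theta$, the
numerator on the right is a centered sum and the denominator is nearly
constant, so each term of the variance is a single second moment. By
comparison, the argument of \cite{MTS} analyzes three estimators separately.
It imports the analysis of HyperLogLog \cite{HLL}, which uses Mellin
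transforms and depoissonization, and a lemma of \cite{GT}, which rests on a
limit law for sample coverage. We use neither. We do not treat the separate
two-stream algorithms of \cite[Theorems~2 and~3]{MTS}.

Section~\ref{sec:related} credits earlier work, and Section~\ref{sec:prelim}
collects the background. Section~\ref{sec:algo} specifies the algorithm,
Section~\ref{sec:num} evaluates its bias on examples, and
Section~\ref{sec:concl} sums up. The theorems and their complete proofs are in
the Appendix.

\section{Related Work}\label{sec:related}

Extreme hash values were used by E.~Cohen \cite{ECohen} to estimate
cardinalities and by Broder \cite{Broder} to estimate Jaccard similarity.
Clifford and Cosma \cite{CC} analyze the maximal-term estimator that we use
for $N$. For unsampled streams, the relative variance in our
Lemma~\ref{lem:max} appears in \cite[Theorem~4]{Inter} for the intersection of
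two sets, and Lemiesz \cite{Lemiesz} analyzes general set expressions with
exponential hash values. We claim no novelty for the content of that lemma.

Combining hash-based subsamples below a common threshold is a standard device
\cite{Beyer,Theta}. Ros\'en \cite{Rosen} and Ting \cite{Ting} study when a
random threshold behaves like a fixed one. We prove the case we need directly,
by the maximal-inequality argument familiar from Anscombe's theorem
\cite{Anscombe}, applied to the usual martingale of an empirical distribution
function \cite{SW}. Eq.~\eqref{eq:ratio} is the classical way to analyze ratio
estimators in survey sampling \cite{Cochran}.

Dividing the number of observed classes by Good's coverage estimate
\cite{Good} goes back at least to Darroch and Ratcliff \cite{DR}. It is well
known that this estimator is biased when the classes are not equally likely
\cite{ChaoLee}. Charikar et al.\ \cite{Charikar} show that every estimator
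that reads a small part of its input errs badly on some inputs. Some failure
of Eq.~\eqref{eq:claim} is therefore to be expected. Our counterexample
exhibits a different cause, which is specific to set difference and persists
when all frequencies are equal. We know of no earlier correction of
\cite[Theorem~4]{MTS}, and of no argument for it other than the original one.

\section{Preliminaries: Good-Turing Estimation and Normal Limits}
\label{sec:prelim}

Every occurrence in every stream is sampled independently with probability
$P$. The \emph{length} of a multiset counts repetitions, while its
\emph{cardinality} $\abs{\cdot}$ does not.

The Good-Turing statistic of a sample is the number of elements seen exactly
once, divided by the length of the sample. It estimates the fraction of the
stream's \emph{occurrences} that belong to unseen elements. The proof in
\cite{MTS} uses it as an estimate of $1-n_s/n$, and this step fails for two
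reasons. First, for a single stream, $1-n_s/n$ is the unseen fraction of the
\emph{distinct elements}, which gives rare elements much more weight. Second,
$S_1\setminus S_2$ need not be contained in $A_1\setminus A_2$, so for a
difference $1-n_s/n$ can even be negative.

All limits are taken along a sequence of instances with $k$ fixed. We write
$V\to\Normal{\mu}{\sigma^2}$ when $(V-\mu)/\sigma$ converges in distribution
to a standard normal variable, and ``w.h.p.'' for ``with probability tending
to one.'' Besides Chebyshev's inequality and Slutsky's theorem, we use two
textbook facts.
\begin{itemize}
\item \emph{Lyapunov's theorem.} Let $V$ be a sum of independent centered
variables with total variance $\sigma^2$. If their third absolute moments add
up to $o(\sigma^3)$, then $V\to\Normal{0}{\sigma^2}$.
\item \emph{Doob's inequality.} A square-integrable martingale $Z$ with
left-continuous (or right-continuous) paths satisfies
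\[
\Ex{\sup_{s\le t\le s'}(Z(t)-Z(s))^2}\le4\left(\Ex{Z(s')^2}-\Ex{Z(s)^2}\right).
\]
\end{itemize}

\section{MTS-based Estimation of a Set Expression over $k$ Streams}
\label{sec:algo}

Let $Y$ be the set obtained by evaluating the expression on
$S_1,\ldots,S_k$. Each $y\in Y$ has a multiplicity $c(y)$. For a union this
is the total number $a(y)$ of its sampled occurrences. For other expressions
\cite{MTS} leaves the rule open, so we allow any rule that computes an integer
$1\le c(y)\le a(y)$ from the $k$ sample counts of $y$.
Table~\ref{tab:notation} collects the notation.

\begin{table}[htb]
\centering
\begin{tabular}{|c|l|}\hline
notation & meaning\\\hline
$S_\cup$, $N$ & the set of all sampled elements, and its cardinality\\\hline
$a(e)$ & the number of occurrences of $e$ in all $k$ samples\\\hline
$n_s$, $\ell$ & the cardinality of $Y$, and its length $\sum_{y\in Y}c(y)$\\\hline
$\rho$ & $n_s/N$\\\hline
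$c_*$ & the smallest multiplicity in $Y$\\\hline
$m$, $u$ & the sizes of the two parts of the sketch\\\hline
$U$, $g$ & the subsample of $Y$, and its length\\\hline
\end{tabular}
\caption{Notation.}\label{tab:notation}
\end{table}

\subsection{The Sketch and the Algorithm}

Let $h_0,h_1,\ldots,h_m$ be hash functions whose values on distinct elements
are uniform on $(0,1)$, mutually independent, and independent of the samples.
The sketch of $S_i$ has two parts:
\begin{itemize}
\item the maxima $x_i^j=\max_{e\in S_i}h_j(e)$, for $1\le j\le m$;
\item the first $u$ occurrences of $S_i$ in increasing order of $h_0$.
\end{itemize}

Let $M_j=\max_i x_i^j$, and let $e_j\in S_\cup$ be the element that attains
it. Almost surely, $e_j\in S_i$ exactly when $x_i^j=M_j$. The sketches
therefore determine $I_j=\ind{e_j\in Y}$.

The \emph{cutoff} of a multiset is the $h_0$-value of its $u$th occurrence in
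increasing order of $h_0$, or $1$ if its length is less than $u$. Let $\tau$
be the smallest of the cutoffs of $S_1,\ldots,S_k$ and $Y$. The subsample $U$
consists of the elements $y\in Y$ with $h_0(y)<\tau$, with their
multiplicities. The sketches determine $U$, because they hold every sampled
occurrence whose hash is below all $k$ stream cutoffs.

\begin{algo}[after Algorithm 5 of \cite{MTS}]\label{alg}\
\begin{enumerate}
\item[(a)] Set $\widehat\rho=\frac1m\sum_jI_j$,
$\widehat N=m/\sum_j(-\ln M_j)$ and $T=\widehat\rho\,\widehat N$.
\item[(b)] Count the elements of $U$ whose multiplicity is the smallest one in
$U$. Let $\widehat Q$ be this count divided by $g$ (and $0$ if $U$ is empty).
\item[(c)] Output $\widehat n=T/(1-\widehat Q)$, read as $\infty$ if
$\widehat Q=1$.
\end{enumerate}
\end{algo}

We have made two choices here, and the counterexample depends on neither.
First, the algorithm of \cite{MTS} allows any cardinality estimator for $N$,
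and its analysis takes HyperLogLog with variance $N^2/m$. The variance of
HyperLogLog is really about $1.08N^2/m$ \cite{HLL}. We take the estimator of
\cite{CC}, for which $N^2/m$ is the correct asymptotic value, and cover other
estimators after Theorem~\ref{thm:main}. Second, \cite{MTS} applies the set
operations directly to the $k$ stored subsamples and analyzes the result as a
uniform subsample of $Y$. We impose the common cutoff $\tau$. Without it, an
element of $S_1\cap S_2$ lying between the two cutoffs could be taken for an
element of $S_1\setminus S_2$.

\subsection{The Parameters of the Limit Law}

Define
\begin{equation}\label{eq:param}
\begin{aligned}
Q&=\frac{\abs{\{y\in Y:c(y)=c_*\}}}{\ell}, & \nu&=\frac{n_s}{1-Q},\\
w(y)&=\ind{c(y)=c_*}-Q\,c(y),\qquad & v&=\frac1\ell\sum_{y\in Y}w(y)^2.
\end{aligned}
\end{equation}
Thus $\sum_{y\in Y}w(y)=0$. Also $\abs{w(y)}\le c(y)$, because $c_*Q\le1$.

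Like the proof in \cite{MTS}, our main theorem regards the samples as given,
so its randomness is that of the hash functions. No limiting regime is
specified in \cite{MTS}. Ours is the following.
\begin{enumerate}
\item[(C1)] The sketch grows but the subsample stays small: $m\to\infty$,
$u\to\infty$ and $u/N\to0$.
\item[(C2)] The instance is not degenerate: $\rho$, $Q$ and $1-c_*Q$ are
bounded away from $0$.
\item[(C3)] The counts have a bounded third moment:
$\sum_{e\in S_\cup}a(e)^3=O(N)$.
\end{enumerate}
No relation between $m$ and $u$ is required.

\section{Numerical Study}\label{sec:num}

Suppose that $X$ is a union, and that the total frequencies $f$ of its
elements follow a fixed distribution of finite support, not concentrated at
$1$. For fixed $0<P<1$, the law of large numbers shows that (C2) and (C3) hold
w.h.p.\ and that, in probability,
\begin{equation}\label{eq:bias}
\frac{\nu}{n}\to
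\frac{1-\Ex{(1-P)^f}}{1-\Ex{f(1-P)^{f-1}}/\Ex{f}}.
\end{equation}
Under (C1), Theorem~\ref{thm:main} gives $\widehat n/n$ the same limit.
Table~\ref{tab:bias} lists values computed from this formula and from
Theorem~\ref{thm:false}; they are not simulation results. The second row uses
the uniform frequency model of \cite{MTS}. Its bias is under $3\%$, which may
explain why the experiments there did not reveal the problem.

\begin{table}[htb]
\centering
\begin{tabular}{|l|l|c|}\hline
expression & frequencies & limit of $\widehat n/n$\\\hline
union & all $100$ & $1.006$\\\hline
union & uniform on $100,\ldots,1000$ & $0.974$\\\hline
union & half $1$, half $1000$ & $0.506$\\\hline
difference (Theorem~\ref{thm:false}) & all $100$ & at least $2.026$\\\hline
\end{tabular}
\caption{Asymptotic bias at sampling rate $P=1/100$.}\label{tab:bias}
\end{table}

\section{Conclusions}\label{sec:concl}

The MTS estimate is a product of two independent ratios of sums, and this
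gives its limit law for every set expression in a few steps. The law has the
shape announced in \cite{MTS}, but it is centered at $\nu$, the value of the
Good-Turing formula on the entire sample. More memory brings the estimate
closer to $\nu$. Whether $\nu$ is close to $n$ depends on the data and on the
expression.

\begin{thebibliography}{99}\small
\bibitem{Anscombe} F.~J. Anscombe. Large-sample theory of sequential
estimation. \emph{Proc. Cambridge Philos. Soc.}, 48, 1952.
\bibitem{Beyer} K.~Beyer, P.~J. Haas, B.~Reinwald, Y.~Sismanis and
R.~Gemulla. On synopses for distinct-value estimation under multiset
operations. In \emph{SIGMOD}, 2007.
\bibitem{Broder} A.~Z. Broder. On the resemblance and containment of
documents. In \emph{Compression and Complexity of Sequences}, 1997.
\bibitem{ChaoLee} A.~Chao and S.-M. Lee. Estimating the number of classes via
sample coverage. \emph{J. Amer. Statist. Assoc.}, 87, 1992.
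\bibitem{Charikar} M.~Charikar, S.~Chaudhuri, R.~Motwani and V.~Narasayya.
Towards estimation error guarantees for distinct values. In \emph{PODS}, 2000.
\bibitem{CC} P.~Clifford and I.~A. Cosma. A statistical analysis of
probabilistic counting algorithms. \emph{Scand. J. Statist.}, 39, 2012.
arXiv:0801.3552.
\bibitem{Cochran} W.~G. Cochran. \emph{Sampling Techniques}. Wiley, third
edition, 1977.
\bibitem{ECohen} E.~Cohen. Size-estimation framework with applications to
transitive closure and reachability. \emph{J. Comput. System Sci.}, 55, 1997.
\bibitem{GT} R.~Cohen, L.~Katzir and A.~Yehezkel. Cardinality estimation meets
Good-Turing. arXiv:1508.06216, 2015.
\bibitem{Inter} R.~Cohen, L.~Katzir and A.~Yehezkel. A minimal variance
estimator for the cardinality of big data set intersection. arXiv:1606.00996,
2016.
\bibitem{MTS} R.~Cohen, L.~Katzir and A.~Yehezkel. MTS sketch for accurate
estimation of set-expression cardinalities from small samples.
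arXiv:1611.01853, 2016.
\bibitem{DR} J.~N. Darroch and D.~Ratcliff. A note on capture-recapture
estimation. \emph{Biometrics}, 36, 1980.
\bibitem{Theta} A.~Dasgupta, K.~Lang, L.~Rhodes and J.~Thaler. A framework for
estimating stream expression cardinalities. In \emph{ICDT}, 2016.
arXiv:1510.01455.
\bibitem{HLL} P.~Flajolet, \'E.~Fusy, O.~Gandouet and F.~Meunier. HyperLogLog:
the analysis of a near-optimal cardinality estimation algorithm. In
\emph{Analysis of Algorithms}, 2007.
\bibitem{Good} I.~J. Good. The population frequencies of species and the
estimation of population parameters. \emph{Biometrika}, 40, 1953.
\bibitem{Lemiesz} J.~Lemiesz. On the algebra of data sketches. \emph{PVLDB},
14, 2021.
\bibitem{Rosen} B.~Ros\'en. Asymptotic theory for order sampling.
\emph{J. Statist. Plann. Inference}, 62, 1997.
\bibitem{SW} G.~R. Shorack and J.~A. Wellner. \emph{Empirical Processes with
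Applications to Statistics}. Wiley, 1986.
\bibitem{Ting} D.~Ting. Adaptive threshold sampling. arXiv:1708.04970, 2017.
\end{thebibliography}

\appendix
\section*{Appendix}
\setcounter{subsection}{0}
\renewcommand\thesubsection{\Alph{subsection}}

The samples are fixed until the end of Appendix~\ref{app:main}. We first
record that small independent relative errors add.

\begin{lemma}\label{lem:prod}
Let $V_1,V_2$ be independent, with $V_i\to\Normal{1}{\sigma_i^2}$ for
deterministic $\sigma_i\to0$. Then
$V_1V_2\to\Normal{1}{\sigma_1^2+\sigma_2^2}$.
\end{lemma}
\begin{proof}
With $\xi_i=(V_i-1)/\sigma_i$ and $\sigma^2=\sigma_1^2+\sigma_2^2$,
\[
\frac{V_1V_2-1}{\sigma}=\frac{\sigma_1}{\sigma}\xi_1
+\frac{\sigma_2}{\sigma}\xi_2+\frac{\sigma_1\sigma_2}{\sigma}\xi_1\xi_2.
\]
The pair $(\xi_1,\xi_2)$ tends to two independent standard normal variables,
and the last coefficient tends to $0$. Every subsequence has a further one on
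which the unit vector $(\sigma_1,\sigma_2)/\sigma$ converges, and along it the
limit is standard normal.
\end{proof}

\subsection{Estimation from the Maximal Terms}

\begin{lemma}\label{lem:max}
If $m\rho\to\infty$, then $T/n_s\to\Normal{1}{\frac1{m\rho}}$.
\end{lemma}
\begin{proof}
By symmetry, $\Prob{e_j=e,\ M_j\le x}=x^N/N$ for all $e\in S_\cup$ and
$0\le x\le1$. Hence $I_j$ is Bernoulli with mean $\rho$, and it is independent
of $W_j=-N\ln M_j$, which is exponential with mean $1$. Since
$T=N\sum_jI_j/\sum_jW_j$, Eq.~\eqref{eq:ratio} gives
\[
\frac{T}{n_s}-1=\frac{\sum_j(I_j-\rho W_j)}{\rho\sum_jW_j}.
\]
The terms of the numerator are independent and centered. Each has variance
$\rho(1-\rho)+\rho^2=\rho$, and third absolute moment at most
$\rho+6\rho^3\le7\rho$. By Lyapunov's theorem the numerator tends to
$\Normal{0}{m\rho}$. The denominator divided by $m\rho$ tends to $1$ in
probability.
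\end{proof}

\subsection{Estimation from the Subsample}

Let $L$ be the largest of the lengths of $S_1,\ldots,S_k,Y$, and put
$g_0=u\ell/L$.

\begin{lemma}\label{lem:sub}
Under (C1)--(C3), we have $g_0=\Theta(u)$, $v=\Theta(1)$, $g/g_0\to1$ in
probability, and $\widehat Q\to\Normal{Q}{v/g_0}$.
\end{lemma}
\begin{proof}
The first two claims follow from
\[
\rho N\le\ell\le L\le\sum_ea(e)=O(N),\qquad
Q(1-c_*Q)^2\le v\le\frac1\ell\sum_ea(e)^2.
\]

\emph{Locating the cutoff.} Put $t_\pm=(u\pm u^{2/3})/L$, so that
$t_\pm=\Theta(u/N)\to0$. In each of $S_1,\ldots,S_k,Y$, the number of
occurrences hashed below $t_\pm$ has mean $t_\pm$ times the length, and
variance at most $t_\pm\sum_ea(e)^2=O(u)$. By Chebyshev's inequality, w.h.p.\
all these counts differ from their means by less than $u^{2/3}$. Then every
multiset has fewer than $u$ occurrences below $t_-$, and the longest has more
than $u$ below $t_+$. Thus $t_-\le\tau\le t_+$. As $g$ lies between the two
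counts for $Y$, we also get $\abs{g-g_0}\le2u^{2/3}$.

\emph{The error as a sum.} For $0\le t<1$ define
\[
Z(t)=\sum_{y\in Y}w(y)\,\frac{\ind{h_0(y)<t}-t}{1-t},
\qquad\text{so that}\qquad \Ex{Z(t)^2}=\frac{\ell vt}{1-t}.
\]
Since $(1-t_-)^{Q\ell}\to0$, w.h.p.\ some element of multiplicity $c_*$ is
hashed below $t_-$, and so $c_*$ is also the smallest multiplicity in $U$. In
that case
\begin{equation}\label{eq:Qerr}
\widehat Q-Q=\frac1g\sum_{y\in Y:\,h_0(y)<\tau}w(y)=\frac{(1-\tau)Z(\tau)}{g}.
\end{equation}
The first equality is Eq.~\eqref{eq:ratio}, and the second uses
$\sum_yw(y)=0$.

\emph{The limit.} The terms of $Z(t_-)$ are independent and centered. Their
total variance is $(1+o(1))g_0v=\Theta(u)$, and their third absolute moments
add up to $O(t_-\sum_ea(e)^3)=O(u)$. By Lyapunov's theorem,
$Z(t_-)\to\Normal{0}{g_0v}$.

It remains to pass from $t_-$ to $\tau$. The fraction in the definition of $Z$
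equals $1-\ind{h_0(y)\ge t}/(1-t)$. This is a martingale in $t$, because
$\Prob{h_0(y)\ge t\mid h_0(y)\ge s}=(1-t)/(1-s)$ for $s\le t$. So $Z$, a sum
of independent martingales, is a martingale, and Doob's inequality gives
\[
\Ex{\sup_{t_-\le t\le t_+}(Z(t)-Z(t_-))^2}
\le\frac{4\ell v\,(t_+-t_-)}{(1-t_+)(1-t_-)}=O(u^{2/3})=o(g_0v).
\]
Hence $Z(\tau)\to\Normal{0}{g_0v}$ as well. Eq.~\eqref{eq:Qerr} finishes the
proof, since $\tau\to0$ and $g/g_0\to1$ in probability.
\end{proof}

\subsection{Estimation of Any Set Expression}\label{app:main}

The two estimates now combine into the corrected form of
\cite[Theorem~4]{MTS}.

\begin{theorem}\label{thm:main}
For every $k$ and every set expression, under (C1)--(C3), the output of
Algorithm~\ref{alg} satisfies
\[
\widehat n\to\Normal{\nu}{\frac{\nu^2}{g}\cdot\frac{v}{(1-Q)^2}
+\frac{\nu N}{m(1-Q)}},
\]
where $Q$, $\nu$ and $v$ are given by Eq.~\eqref{eq:param}.
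\end{theorem}
\begin{proof}
By the definitions of $\widehat n$ and $\nu$,
\[
\frac{\widehat n}{\nu}
=\frac{T}{n_s}\cdot\left(1+\frac{\widehat Q-Q}{1-\widehat Q}\right).
\]
The first factor depends only on $h_1,\ldots,h_m$ and the second only on
$h_0$, so they are independent. By (C2), $1-Q$ is bounded away from $0$.
Lemma~\ref{lem:sub} therefore shows that the second factor tends to
$\Normal{1}{v/(g_0(1-Q)^2)}$. Lemmas~\ref{lem:prod} and~\ref{lem:max} yield
\[
\frac{\widehat n}{\nu}\to\Normal{1}{\frac{v}{g_0(1-Q)^2}+\frac1{m\rho}}.
\]
Slutsky's theorem lets us replace $g_0$ by $g$, and $\nu/\rho=N/(1-Q)$.
\end{proof}

\paragraph{Other estimators of $N$.} Suppose that $\widehat N$ is computed
from $M_1,\ldots,M_m$ or from fresh hash values, and that
$\widehat N/N\to\Normal{1}{\kappa/m}$ for a constant $\kappa>0$. By the proof
of Lemma~\ref{lem:max}, $\widehat N$ is independent of the binomial variable
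$m\widehat\rho$. Lemma~\ref{lem:prod} then gives
$T/n_s\to\Normal{1}{(1/\rho-1+\kappa)/m}$; on subsequences with $\rho\to1$,
the error of $\widehat\rho$ is simply negligible. So Theorem~\ref{thm:main}
holds with $(\kappa-1)\nu^2/m$ added to the variance.

\subsection{Estimation of a Union with Equal Frequencies}

From here on, probabilities also include the sampling. In the following case
the center claimed in \cite{MTS} is correct.

\begin{corollary}\label{cor:equal}
Let $X=A_1\cup\cdots\cup A_k$, and let every element of $X$ occur $F$ times in
total. Suppose that $m,u\to\infty$, $u/n\to0$, $uP^2\to0$ and
$FP\to\lambda\in(0,\infty)$. With $P_0=(1-P)^F$ and $P_1=FP(1-P)^{F-1}$,
\[
\widehat n\to\Normal{n}{\frac{n^2}{g}\cdot\frac{P_0(1-P_0+P_1)}{(1-P_0)^2}
+\frac{nN}{m(1-P_0)}}.
\]
\end{corollary}
\begin{proof}
Here $\rho=1$ and $c=a$. The counts $a(e)$, $e\in X$, are independent binomial
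variables with parameters $F,P$, and each of their moments is bounded. By
Chebyshev's inequality, the averages over $X$ of $\ind{a=0}$, $\ind{a=1}$,
$a$, $a^2$ and $a^3$ are within $O_p(n^{-1/2})$ of their means. So w.h.p.\
$c_*=1$, and
\begin{align*}
\frac{n_s}{n}&=1-P_0+O_p(n^{-1/2}),\qquad Q=\frac{P_0}{1-P}+O_p(n^{-1/2}),\\
v&=Q-2Q^2+\frac{Q^2}{\ell}\sum_yc(y)^2
=P_0-2P_0^2+P_0^2(1+\lambda)+o_p(1).
\end{align*}
Since $P_1=\lambda P_0+o(1)$, the last expression is $P_0(1-P_0+P_1)+o_p(1)$.

As $P_0\to e^{-\lambda}$, w.h.p.\ $N=\Theta(n)$ and (C2), (C3) hold with fixed
constants. Theorem~\ref{thm:main} holds along every sequence of such samples,
hence uniformly over them, and so we may average over the samples. Finally,
\[
\nu/n-1=O(P)+O_p(n^{-1/2})=o_p(u^{-1/2}).
\]
The relative standard deviation in Theorem~\ref{thm:main} is at least of order
$u^{-1/2}$, because $g\le u$. Slutsky's theorem therefore lets us replace
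$\nu$, $Q$ and $v$ by $n$, $P_0$ and $P_0(1-P_0+P_1)$.
\end{proof}

The coefficient $P_{0,1}$ in Eq.~\eqref{eq:claim} exceeds $P_0(1-P_0+P_1)$ by
$(1-P_0)(P_0+P_1)$. Even in this favorable case, then, Eq.~\eqref{eq:claim}
overstates the asymptotic variance whenever $u=O(m)$.

\subsection{A Counterexample with Set Difference}

Our last result shows that the center $\nu$ cannot in general be replaced by
$n$, whatever variance is proposed.

\begin{theorem}\label{thm:false}
Let $A_1$ have $7n$ distinct elements, and let $A_2,A_3$ be disjoint subsets
of it with $3n$ elements each, so that $X=(A_1\setminus A_2)\setminus A_3$ has
cardinality $n$. Let every element occur $100$ times in each stream that
contains it, and let $P=1/100$. As $n,m\to\infty$, for any $u$ and any way of
forming the subsample,
\[
\Prob{\widehat n>2n}\to1.
\]
In particular, Eq.~\eqref{eq:claim} is false, and
$\Ex{\widehat n}\ge(2-o(1))n$.
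\end{theorem}
\begin{proof}
An element of a stream appears in that stream's sample with probability
$q=1-0.99^{100}=0.6339\ldots$. Each of the $n$ elements of $X$ belongs to $Y$
with probability $q$. Each of the other $6n$ elements belongs to $Y$ with
probability $q(1-q)$, namely when it is sampled in $A_1$ and missed in its
other stream. These events are independent, so in probability
\[
n_s/n\to q+6q(1-q)=2.026\ldots.
\]
Thus $\rho\ge2/7$ w.h.p., and Lemma~\ref{lem:max} gives $T/n_s\to1$ in
probability. However the subsample is formed, $0\le\widehat Q\le1$. Hence
$\widehat n\ge T>2n$ w.h.p. A normal limit centered at $n$ would require
$\Prob{\widehat n\le n}\to1/2$.
\end{proof}

The choice of $\widehat N$ plays no real role here. The binomial proportion
$\widehat\rho$ satisfies $\widehat\rho N>2n$ w.h.p., so every estimator of $N$
gives
\[
\Prob{\widehat n\le n}\le\Prob{\widehat N<N/2}+o(1).
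\]
The refutation therefore applies to any estimator that is rarely wrong by a
factor of two, including HyperLogLog.

\end{document}
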